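# The Numerical Rank of Non-Fickian Flows: Sharp Worst-Case Asymptotics for Non-Analytic Memory Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental SVD method for non-Fickian flows is efficient when the solution data have low numerical rank, and this property has so far been assumed. We ask how much rank the memory term can create. We consider the linear model with a scalar convolution kernel, an initial value in $H_0^1$ and no source, and write $L=\log(1/\varepsilon)$. If the kernel has $s\ge1$ integrable derivatives, the rank at accuracy $\varepsilon$ is at most $\big(\frac1{s\pi^2}+o(1)\big)L^2\log L$. The order and the constant are both sharp. For one explicit layered medium, they are attained by the worst kernel in every ball of $C^s$ or $H^s$, and by a generic kernel along a sequence of tolerances. For $s=2$, the upper bound also holds for the Crank–Nicolson finite element solution with constant time step, uniformly in both mesh sizes. For kernels subject only to an $L^1$ smallness condition, the worst-case rank is of exact order $L^3$. A source with $q$ separated terms multiplies the upper bounds by $q+1$.

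## 1 Introduction

Non-Fickian flow in a porous medium is described by the problem

$$
\begin{aligned}
u_t+\mathcal Au+\int_0^tK(t-t')\,\mathcal Bu(t')\,dt'&=f&&\text{in }\Omega\times(0,T],\\
u&=0&&\text{on }\partial\Omega\times(0,T],\\
u(0)&=u_0&&\text{in }\Omega .
\end{aligned}\tag{1.1}
$$

Here $\Omega$ is a bounded domain, $\mathcal A$ is a symmetric positive definite elliptic operator of second order, $\mathcal B$ is another operator of order at most two, and $K$ is a scalar memory kernel.

A direct time stepping scheme for (1.1) must keep the whole history of the solution. Fast convolution methods such as [14] avoid this when the Laplace transform of $K$ extends to a sector. Chen, Zhang and Zuo [5] proposed instead to compress the history with the incremental SVD [3, 18]. With $m$ spatial unknowns, $N$ time steps and data of rank $r$, their method stores $O((m+N)r)$ numbers. Their analysis for non-singular kernels requires no smoothness beyond $K\in H^2(0,T)$, and it allows $\mathcal B$ to be unrelated to $\mathcal A$. The smallness of $r$ is a hypothesis, both there and in the recent sequel [6]. This raises a question: *in this generality, how large can the rank be?*

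Write $L=\log(1/\varepsilon)$. Without memory, the rank at accuracy $\varepsilon$ is $O(L^2)$. This follows from the root-exponential decay of the eigenvalues of Gramians, proved by Grubišić and Kressner [8], Opmeer [12] and Stillfjord [15]; see [2] for matrices. Contour quadrature [11] yields low-rank approximations for sectorial kernels as well. These arguments rely on analyticity in time or on the Lyapunov equation, and neither is available for a kernel of finite smoothness. The Gramians of systems with memory or delay satisfy delay Lyapunov equations instead [4, 10]. For (1.1) with such kernels, we know of no published estimate beyond the algebraic ones that follow from regularity in time.

In this paper, we determine the worst-case rank. For $u_0\in H_0^1(\Omega)$ and $f=0$, the results are as follows, where $c_0$ is the bound of $\mathcal B$ relative to $\mathcal A$.

| Class of problems | Largest rank at accuracy $\varepsilon$ |
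|---|---|
| $K=0$ (known), or $\mathcal B=\mathcal A$ and $K\in W^{1,1}$ | $O(L^2)$ |
| $K$ in a ball of $C^s$ or $W^{s,p}$, with an integer $s\ge1$ | $\big(\frac1{s\pi^2}+o(1)\big)L^2\log L$ |
| $c_0\lVert K\rVert_{L^1}\le\kappa<1$ | of exact order $L^3$ |

The upper bounds hold for all operators, and the lower bounds are attained in one layered medium. For the kernel class of [5], the constant is $1/(2\pi^2)$.

The factor $\log L$ has a simple origin. A rough kernel produces echoes of the initial layer. The $\ell$-th echo is damped by $\lambda^{-s\ell}$ at frequency $\lambda$, and it carries about $L^2/(\pi^2s\ell)$ directions. The operator $\mathcal B$ can send every echo into new directions, and the harmonic sum over $\ell$ then gives the result.

Several of our tools are classical. Expanding a resolvent in a second, independent parameter is familiar from parametric model reduction [1, 17]. The use of Blaschke products for widths goes back to Fisher and Micchelli [7], and tapered exponential node distributions are known from rational approximation [16]. The new ingredients are the allocation of nodes among the echoes and the construction showing that all the echoes can be active at once.

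The paper is organized as follows. Section 2 defines the numerical rank and recalls the scheme of [5]. Section 3 proves the upper bounds, and Section 4 proves their sharpness. Section 5 treats kernels that are only integrable, and Section 6 concludes.

## 2 The numerical rank of the solution data

Let $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$, with complex scalars. The symbols $\|\cdot\|$, $(\cdot,\cdot)$ and $\operatorname{dist}$ refer to $H$. Let $\mathscr A$ and $\mathscr B$ be the forms of $\mathcal A$ and $\mathcal B$. We equip $V$ with the norm $\|v\|_a=\mathscr A(v,v)^{1/2}$ and $V'$ with the dual norm, and we fix $c_0>0$ such that

$$|\mathscr B(v,w)|\le c_0\|v\|_a\|w\|_a\qquad\text{for all }v,w\in V.$$

We use two measures of rank.

- $r_K(\varepsilon)$ is the least dimension of a subspace $W\subset H$ such that $\operatorname{dist}(u(t),W)\le\varepsilon$ for all $t\in[0,T]$.
- $n_K(\varepsilon)$ is the number of singular values larger than $\varepsilon$ of the snapshot operator
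$$U_K:L^2(0,T)\to H,\qquad U_K\varphi=T^{-1/2}\int_0^T\varphi(t)u(t)\,dt.$$

By the Cauchy–Schwarz inequality, $n_K(\varepsilon)\le r_K(\varepsilon)$. We prove upper bounds for $r_K$ and lower bounds for $n_K$.

Next we represent the solution. Put

$$\mathcal R(z,\mu)=(z+\mathcal A+\mu\mathcal B)^{-1}:V'\to V .$$

For $\operatorname{Re}z>0$ we have $\|\mathcal R(z,0)\|_{V'\to V}\le1$, so $\mathcal R(z,\mu)$ exists if $c_0|\mu|<1$. Extend $f\in L^2(0,T;H)$ by zero, and extend $K\in L^1(0,T)$ to $(0,\infty)$ with at most polynomial growth. These extensions do not affect $u$ on $[0,T]$. A hat denotes the Laplace transform.

Let $u^{(0)}$ be the solution without memory. Suppose that $c_0\sup|\widehat K|<1$ on the line $\operatorname{Re}z=\sigma>0$, which is true for large $\sigma$. By Plancherel's theorem, the series

$$u=\sum_{\ell\ge0}u^{(\ell)},\qquad u^{(\ell+1)}=-e^{-t\mathcal A}*K*\mathcal Bu^{(\ell)},\tag{2.1}$$

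converges geometrically in the norm $\|e^{-\sigma t}\,\cdot\,\|_{L^2(0,\infty;V)}$. Its sum is the unique weak solution. It lies in $L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H)$ and satisfies

$$\widehat u(z)=\mathcal R\big(z,\widehat K(z)\big)\big(u_0+\widehat f(z)\big),\qquad\operatorname{Re}z=\sigma.\tag{2.2}$$

The series also shows that $K\mapsto U_K$ is holomorphic on $L^1(0,T)$. This map is bounded on bounded subsets of $L^\infty(0,T)$, and on the set $c_0\|K\|_{L^1}\le\kappa$ for each $\kappa<1$.

Finally, we recall the Crank–Nicolson scheme of [5] with constant step $\Delta t=T/N$. Let $V_h\subset V$ be a finite element space. Set $t_n=n\Delta t$, $\bar u_h^n=(u_h^n+u_h^{n-1})/2$ and $\bar f^n=(f(t_n)+f(t_{n-1}))/2$. Given $u_h^0\in V_h$, the scheme requires, for all $v_h\in V_h$,

$$
\Big(\frac{u_h^n-u_h^{n-1}}{\Delta t},v_h\Big)+\mathscr A(\bar u_h^n,v_h)
+\Delta t\,\mathscr B\Big(\tfrac12K(0)\bar u_h^n+\sum_{j=1}^{n-1}K(t_{n-j})\bar u_h^j,\,v_h\Big)=(\bar f^n,v_h).\tag{2.3}
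$$

## 3 Rank estimate

### 3.1 Assumptions and Main Result

Some condition on the source is necessary, because any sufficiently regular function that vanishes on $\partial\Omega$ solves (1.1) for suitable data.

**Assumption 1.** The source has the form $f=\sum_{i=1}^qg_i(t)f_i(x)$, where $q\ge0$ and the $g_i$ are measurable with $|g_i|\le1$. Moreover, $\|u_0\|_a+\sum_i\|f_i\|\le M_0$.

For an integer $s\ge1$, we equip $W^{s,1}(0,T)$ with the norm

$$|K|_s=\sum_{j=0}^{s-1}|K^{(j)}(0)|+\|K^{(s)}\|_{L^1(0,T)}.$$

**Theorem 1.** *Let Assumption 1 hold, let $s\ge1$ be an integer, and let $M,\eta>0$. For every real or complex kernel with $|K|_s\le M$ and every $L=\log(1/\varepsilon)\ge2$,*

$$r_K(\varepsilon)\le(q+1)\Big[\Big(\frac1{s\pi^2}+\eta\Big)L^2\log L+CL^2\Big].\tag{3.1}$$

*The constant $C$ depends only on $s,M,\eta,M_0,c_0$ and $T$.*

**Theorem 2.** *Let Assumption 1 hold, and let $|K|_2\le M$, $\|u_h^0\|_a\le M_0$ and $\eta>0$. Let $u_h^0,\dots,u_h^N$ solve (2.3). For every $L=\log(1/\varepsilon)\ge2$ there is a subspace $W_h\subset V_h$ such that*

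$$\max_{0\le n\le N}\operatorname{dist}(u_h^n,W_h)\le\varepsilon,\qquad
\dim W_h\le(q+1)\Big[\Big(\frac1{2\pi^2}+\eta\Big)L^2\log L+CL^2\Big].$$

*The constant $C$ depends only on $M,\eta,M_0,c_0$ and $T$. In particular, it is independent of $V_h$ and $\Delta t$.*

**Remark 1.** Neither theorem requires the kernel to be positive or small. For real data, the spaces constructed below have real bases. For fixed $q$, Theorem 2 shows that $O((m+N)L^2\log L)$ numbers suffice to represent the whole discrete history to accuracy $\varepsilon$.

### 3.2 Proof of Theorem 1

The function $\widehat u$ need not have a bounded extension to a sector larger than a half-plane. We therefore treat the non-analytic part of $\widehat K(z)$ as an independent variable, expand in it, and approximate each coefficient separately. Let $\Sigma_\theta=\{w\ne0:|\arg w|<\theta\}$.

**Lemma 1.** *Let $\pi/2<\theta<\pi$ and $0<I<\pi(\theta-\pi/2)$. Let $F:\Sigma_\theta\to H$ be holomorphic with $\|F\|\le1$. For all $L\ge1$ and $\beta>0$ there is a subspace $W$ such that*

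$$\dim W\le\frac{L^2}{2I\beta}+C_{\theta,I}\,L\Big(1+\frac1\beta\Big),\qquad
\operatorname{dist}(F(w),W)\le e^{-L}|w|^\beta\quad\text{for }\operatorname{Re}w\ge1 .$$

*Proof.* Put $a=\pi/(2\theta)$. For real $\xi$, the function $b_\xi(w)=(w^a-e^{a\xi})/(w^a+e^{a\xi})$ maps $\Sigma_\theta$ conformally onto the unit disc and vanishes at $e^\xi$. If $w=e^{x+\mathrm iy}$ with $|y|\le\pi/2$, then $-\log|b_\xi(w)|\ge G(x-\xi)$, where

$$G(x)=\frac12\log\frac{\cosh ax+\cos(a\pi/2)}{\cosh ax-\cos(a\pi/2)}
=2\sum_{j\text{ odd}}\frac{e^{-ja|x|}\cos(ja\pi/2)}{j}.$$

The function $G$ is continuous, positive, even and decreasing in $|x|$, and

$$\int_{\mathbb R}G=\frac4a\sum_{j\text{ odd}}\frac{\cos(ja\pi/2)}{j^2}=\pi\Big(\theta-\frac\pi2\Big)>I .$$

Comparing with Riemann sums, we find $\delta,D>0$ such that, with $E=I/\delta$,

$$\sum_{\xi\in\delta\mathbb Z,\ |\xi-x|\le D}G(x-\xi)\ge E\qquad\text{for all real }x.\tag{3.2}$$

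Let $J=\lceil L/E\rceil$. For $j=1,\dots,J$, take a layer of nodes $e^\xi$ with $\xi\in\delta\mathbb Z\cap[-D,\,jE/\beta+D]$. Counted with multiplicity, the total number of nodes is at most

$$\frac{EJ(J+1)}{2\beta\delta}+CJ\le\frac{L^2}{2I\beta}+CL\Big(1+\frac1\beta\Big).$$

Let $W$ be spanned by the values and derivatives of $F$ at the nodes, according to their multiplicities. Let $\Pi$ be the orthogonal projection onto $W^\perp$. Then $\Pi F$ vanishes at all nodes, and the Schwarz lemma gives $\|\Pi F\|\le\prod|b_\xi|$.

If $x=\log|w|\ge0$, at least $J-\beta x/E$ layers satisfy $jE/\beta\ge x$. By (3.2), each of them contributes a factor at most $e^{-E}$. Hence $\|\Pi F(w)\|\le e^{-JE+\beta x}\le e^{-L}|w|^\beta$. ∎

In the next lemma, a finite value of $Z$ is needed only for Theorem 2.

**Lemma 2.** *Let $s\ge1$ be an integer and let $M,\eta>0$. There are constants $\gamma\ge1$ and $C$, depending only on $s,M,\eta,c_0$, with the following property. Let $P(z)=\sum_{j=1}^{s-1}p_jz^{-j}$ with $\sum_j|p_j|\le M$, let $3\gamma\le Z\le\infty$, and set*

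$$\mathcal D=\big\{(z,\mu):\ \operatorname{Re}z\ge2\gamma,\ \ |z|\le Z^2,\ \ |\mu-P(z)|\le M\min\{|z|,Z\}^{-s}\big\}.$$

*Then $c_0|\mu|\le3/4$ on $\mathcal D$. For every $v\in H$ and $L\ge2$ there is a subspace $W$ of dimension at most $(\frac1{s\pi^2}+\eta)L^2\log L+CL^2$ such that*

$$\operatorname{dist}(\mathcal R(z,\mu)v,W)\le Ce^{-L}|z|^{-3/4}\|v\|\qquad\text{on }\mathcal D.\tag{3.3}$$

*If $v\in V$, there is a subspace $W\ni v$ with the same dimension bound such that*

$$\operatorname{dist}(\mathcal R(z,\mu)v,W)\le Ce^{-L}|z|^{-5/4}\|v\|_a\qquad\text{on }\mathcal D.\tag{3.4}$$

*Proof.* Since $\pi(\theta-\pi/2)\to\pi^2/2$ as $\theta\to\pi$, we can choose $\theta$ and $I$ in Lemma 1 so that $\frac1{2Is}\le\frac1{s\pi^2}+\eta$.

For $z\in\Sigma_\theta$ and $\lambda\ge0$ we have $|z+\lambda|\ge\sin\theta\,\max\{|z|,\lambda\}$. With $\|v\|_z=\max\{\|v\|_a,|z|^{1/2}\|v\|\}$, the spectral theorem gives

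$$\|(z+\mathcal A)^{-1}\phi\|_z\le\frac{\|\phi\|_{V'}}{\sin\theta},\qquad
\|(z+\mathcal A)^{-1}v\|_z\le\frac{\|v\|}{|z|^{1/2}\sin\theta}.\tag{3.5}$$

Write $z=\gamma(1+w)$ with $w\in\Sigma_\theta$. Then $z\in\Sigma_\theta$ and $|z|\ge\gamma\sin\theta$. Put $\Lambda=2c_0/\sin\theta$, and fix $\gamma\ge1$ so large that

$$\Lambda|P(z)|\le1\ \text{ for all such }z,\qquad\Lambda M\gamma^{-s}\le e^{-1}.$$

On $\mathcal D$, this gives $c_0|\mu|\le(1+e^{-1})/2<3/4$.

By a Neumann series, $R(z)=\mathcal R(z,P(z))$ is holomorphic for $w\in\Sigma_\theta$ and satisfies (3.5) with the right sides doubled. In particular, $\|R\mathcal Bv\|_z\le\Lambda\|v\|_a$. With $\rho=\mu-P(z)$, we obtain on $\mathcal D$

$$\mathcal R(z,\mu)v=\sum_{\ell\ge0}(-\rho)^\ell F_\ell(z),\qquad F_\ell=(R\mathcal B)^\ell Rv.\tag{3.6}$$

To prove (3.3), normalize $\|v\|=1$. Then, with $\alpha=1$,

$$\|F_\ell(z)\|\le C\Lambda^\ell|z|^{-\alpha}\qquad\text{for }w\in\Sigma_\theta.\tag{3.7}$$

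To prove (3.4), normalize $\|v\|_a=1$. The identity $Rv-v/z=-z^{-1}R(\mathcal A+P\mathcal B)v$ shows that $\|Rv-v/z\|_z$ and $\|Rv\|_a$ are at most $C/|z|$. We put $v$ into $W$ and replace $F_0$ by $F_0-v/z$. Then (3.7) holds with $\alpha=3/2$. The rest of the proof is the same in both cases.

For $0\le\ell\le L$, apply Lemma 1 to $z^\alpha F_\ell/(C\Lambda^\ell)$, as a function of $w$, with $\beta=s\ell+1/4$. Put the resulting spaces into $W$. Their dimensions add up to at most

$$\sum_{0\le\ell\le L}\Big(\frac{L^2}{2I(s\ell+1/4)}+CL\Big)\le\frac{L^2\log L}{2Is}+CL^2 .$$

Let $(z,\mu)\in\mathcal D$ with $|z|\le Z$. Then $\operatorname{Re}w\ge1$ and $|z|\ge\gamma|w|$, so $\Lambda|\rho|\le e^{-1}|w|^{-s}$. Therefore

$$\operatorname{dist}(\mathcal R(z,\mu)v,W)\le C|z|^{-\alpha}\Big(\sum_{\ell\le L}e^{-\ell-L}|w|^{1/4}+\sum_{\ell>L}e^{-\ell}\Big)\le Ce^{-L}|z|^{1/4-\alpha}.$$

It remains to treat $Z<|z|\le Z^2$. Put $X=\log(Z/\gamma)>1$, so that $\Lambda|\rho|\le e^{-1-X}$. The term $\ell=0$ in (3.6) is estimated as before. The terms with $\ell\ge L/X$ have total norm at most $Ce^{-L}|z|^{-\alpha}$.

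For $1\le\ell<L/X$, we enlarge $W$ by applying Lemma 1 once more, with $2L$ in place of $L$ and $\beta=L/(2\log Z)$. Since $|w|^\beta\le e^L$, these terms also contribute at most $Ce^{-L}|z|^{-\alpha}$ to the distance. There are fewer than $L/X$ new spaces, each of dimension at most $CL\log Z\le CLX$. Thus the dimension grows by at most $CL^2$. ∎

Now we prove Theorem 1. Extend $K$ beyond $T$ by its Taylor polynomial of degree $s-1$ at $T$. Integration by parts gives

$$\Big|\widehat K(z)-\sum_{j=1}^{s-1}K^{(j-1)}(0)z^{-j}\Big|\le M|z|^{-s},\qquad\operatorname{Re}z>0 .$$

Apply Lemma 2 with $Z=\infty$, using (3.4) for $u_0$ and (3.3) for each $f_i$. Let $W$ be the sum of the $q+1$ spaces, and let $\Pi$ be the orthogonal projection onto $W^\perp$. By (2.2), on the line $\operatorname{Re}z=2\gamma$,

$$\|\Pi\widehat u(z)\|\le Ce^{-L}\Big(|z|^{-5/4}\|u_0\|_a+|z|^{-3/4}\sum_i|\widehat g_i(z)|\,\|f_i\|\Big).$$

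By Plancherel's theorem and the Cauchy–Schwarz inequality, the integral of the right side over the line is at most $Ce^{-L}$. Fourier inversion and the continuity of $u$ give $\|\Pi u(t)\|\le C_1e^{-L}$ on $[0,T]$, with a constant $C_1\ge1$. Replacing $L$ by $L+\log C_1$ proves (3.1). ∎

**Remark 2.** If $K=0$, only $F_0$ is needed, and the bound becomes $O(L^2)$. The same is true if $\mathcal B=\mathcal A$ and $|K|_1\le M$. Indeed, in that case $\mathcal R(z,\mu)=(1+\mu)^{-1}\mathcal R(z/(1+\mu),0)$, and $|z/(1+\widehat K(z))-z|\le2M$ on the line $\operatorname{Re}z=2\gamma+2M$. All the experiments in [5] have $\mathcal B=\mathcal A$.

### 3.3 Proof of Theorem 2

The proof of Lemma 2 applies in $V_h$, with the same constants, to the Galerkin resolvent $\mathcal R_h$. We use it with $s=2$, $P(z)=K(0)/z$, $Z=2/\Delta t$ and $4M$ in place of $M$. If $Z<3\gamma$, then $N<3\gamma T/2$ and the span of all snapshots suffices. Assume therefore that $Z\ge3\gamma$.

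The map $z=Z(1-\zeta)/(1+\zeta)$ sends the disc $|\zeta|\le\zeta_0:=(Z-2\gamma)/(Z+2\gamma)$ onto the disc with diameter $[2\gamma,Z^2/(2\gamma)]$. Extend $K$ as above and put

$$\omega(\zeta)=\Delta t\Big(\tfrac12K(0)+\sum_{j\ge1}K(t_j)\zeta^j\Big)=\frac{K(0)}z+\Delta t\sum_{j\ge1}a_j\zeta^j ,$$

where, for all integers $j$,

$$a_j=K'(0)(t_j)_++\int_0^TK''(y)(t_j-y)_+\,dy .$$

The second differences of $j\mapsto(t_j-y)_+$ are nonnegative and have sum $\Delta t$. Hence $\sum_j|a_j-2a_{j-1}+a_{j-2}|\le M\Delta t$, and

$$\Big|\omega(\zeta)-\frac{K(0)}z\Big|\le\frac{M\Delta t^2}{|1-\zeta|^2}=M\Big|\frac1z+\frac1Z\Big|^2\le4M\min\{|z|,Z\}^{-2}.$$

Thus $(z,\omega(\zeta))\in\mathcal D$ for $|\zeta|\le\zeta_0$. Taking $\zeta=0$ shows that each step of (2.3) is uniquely solvable.

Continue the scheme beyond $n=N$ with zero source. Let $f_{i,h}$ be the $L^2$ projection of $f_i$ onto $V_h$, and let $G_i(\zeta)=\sum_{n=1}^N\frac12(g_i(t_n)+g_i(t_{n-1}))\zeta^n$. Multiplying (2.3) by $\zeta^n$ and summing gives

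$$\sum_{n\ge0}u_h^n\zeta^n=\frac{u_h^0}{1+\zeta}
+\mathcal R_h(z,\omega)\Big(\frac{2Z\zeta}{(1+\zeta)^2}u_h^0+\frac2{1+\zeta}\sum_iG_i(\zeta)f_{i,h}\Big).$$

This holds first for formal power series. It then holds for $|\zeta|\le\zeta_0$, because the right side is holomorphic near that disc.

Let $W_h$ be the sum of the spaces given by (3.4) for $u_h^0$ and by (3.3) for the $f_{i,h}$. Note that $u_h^0\in W_h$ and $|dz|=2Z|1+\zeta|^{-2}|d\zeta|$. Cauchy's formula on $|\zeta|=\zeta_0$ and the Cauchy–Schwarz inequality yield

$$\operatorname{dist}(u_h^n,W_h)\le\frac{Ce^{-L}}{\zeta_0^{\,n+1}}\bigg[\oint\frac{|dz|}{|z|^{5/4}}
+\sum_i\|f_i\|\Big(\Delta t\oint|G_i|^2|d\zeta|\Big)^{1/2}\Big(\oint\frac{|dz|}{|z|^{3/2}}\Big)^{1/2}\bigg].$$

The integrals in $z$ are bounded independently of $Z$. Indeed, $|z|\ge2\gamma$ on the contour, and the part of any circle inside $|z|\le y$ has length at most $2\pi y$. Parseval's identity gives $\Delta t\oint|G_i|^2|d\zeta|\le2\pi T$. Finally, $\gamma\Delta t\le2/3$ implies $\zeta_0^{-n-1}\le5e^{3\gamma T}$ for $n\le N$. The distance is therefore at most $Ce^{-L}$, and shifting $L$ by a constant completes the proof. ∎

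## 4 Sharpness of the rank estimate

### 4.1 A layered medium and Main Result

Fix $T>0$ and $\nu\ge2$, and consider

$$\Omega=(0,\pi)^2,\quad\mathcal A=-\Delta,\quad\mathcal B=-\nabla\cdot\big((2+\cos y)\nabla\big),\quad f=0,\quad u_0=\sum_{k\text{ odd}}k^{-\nu}e_{k,1},\tag{4.1}$$

where $e_{k,j}=\frac2\pi\sin kx\,\sin jy$. Here we may take $c_0=3$. For $\nu=3$, the initial value is $u_0=\frac14x(\pi-x)\sin y$.

**Theorem 3.** *Consider the problem (4.1). Let $s\ge1$ be an integer, and let $\mathcal X$ be the real space $C^s[0,T]$ or $W^{s,p}(0,T)$, $1\le p\le\infty$. For every open ball $\mathcal K\subset\mathcal X$,*

$$\sup_{K\in\mathcal K}n_K(\varepsilon)\ \sim\ \sup_{K\in\mathcal K}r_K(\varepsilon)\ \sim\ \frac{L^2\log L}{s\pi^2}\qquad\text{as }\varepsilon\to0.\tag{4.2}$$

*Moreover, every $K$ in a dense $G_\delta$ subset of $\mathcal X$ satisfies*

$$\limsup_{\varepsilon\to0}\frac{n_K(\varepsilon)}{L^2\log L}=\limsup_{\varepsilon\to0}\frac{r_K(\varepsilon)}{L^2\log L}=\frac1{s\pi^2}.\tag{4.3}$$

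**Remark 3.** The nonnegative kernels $K\in H^2(0,T)$ with $c_0\int_0^TK<1$, which form the class used in [5], contain a ball. So the constant $1/(2\pi^2)$ is sharp in that class. Also, a mesh-independent rank bound at accuracy $\varepsilon$ for discrete solutions that converge uniformly in time is a bound for $r_K(2\varepsilon)$. Hence no such discretization admits a smaller constant.

### 4.2 Proof of Theorem 3

We first estimate an integrated form of the rank. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $U_K$, and define

$$\Phi_K(L)=\sum_i\log_+(e^L\sigma_i)=\int_{-\infty}^Ln_K(e^{-L'})\,dL' .$$

Let $\varphi_1,\dots,\varphi_n$ lie in the unit ball of $L^2(0,T)$, and let $v_1,\dots,v_n$ be orthonormal in $H$. The $n$-th exterior power of $U_K$ has norm $\sigma_1\cdots\sigma_n$, so Hadamard's inequality gives

$$\Psi(K):=nL+\log\big|\det[(U_K\varphi_i,v_{i'})]\big|\le\Phi_K(L).\tag{4.4}$$

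We divide the proof into five steps.

#### Step 1: A determinant for one echo

Put $b_{k,j}=\frac12(k^2+j(j+1))$ and $e_{k,0}=0$. A direct computation gives

$$\mathcal Ae_{k,j}=(k^2+j^2)e_{k,j},\qquad
\mathcal Be_{k,j}=2(k^2+j^2)e_{k,j}+b_{k,j}e_{k,j+1}+b_{k,j-1}e_{k,j-1}.\tag{4.5}$$

Let $E_{k,\ell}(t)\ge0$ be the convolution of exponentials whose Laplace transform is

$$\widehat E_{k,\ell}(z)=\frac1{z+k^2+1}\prod_{j=1}^\ell\frac{b_{k,j}}{z+k^2+(j+1)^2}.$$

At $z=-k^2/2$, every factor lies in $(0,1]$. Hence

$$\int_0^\infty e^{k^2t/2}E_{k,\ell}(t)\,dt\le1.\tag{4.6}$$

**Lemma 3.** *Let $s,\ell\ge0$ and $1\le k_1<\dots<k_n$ be integers, and put $\lambda_i=e^{\xi_i}=k_i^2+2$. There are points $z_1,\dots,z_n$ on the line $\operatorname{Re}z=1$ such that*

$$\big|\det[z_i^{-s\ell}\widehat E_{k_{i'},\ell}(z_i)]\big|\ge\prod_i\frac{6^{-\ell}}{(2\lambda_i)^{s\ell+1}}\ \prod_{i<i'}\tanh\frac{\xi_{i'}-\xi_i}2 .\tag{4.7}$$

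*Proof.* We start from the real points $z_i=\lambda_i+1\le2\lambda_i$. There,

$$\widehat E_{k_{i'},\ell}(\lambda_i+1)=\Big(\prod_{j=1}^\ell b_{k_{i'},j}\Big)X_{ii'}Y_{ii'},$$

where

$$X_{ii'}=\frac1{\lambda_i+\lambda_{i'}},\qquad Y_{ii'}=\prod_{j=2}^{\ell+1}\frac1{\lambda_i+\lambda_{i'}+j^2-1}.$$

The matrix $X$ is a positive definite Cauchy matrix. The matrix $Y$ is an entrywise product of such matrices, so it is positive semidefinite. For positive semidefinite matrices, Oppenheim's inequality [9, Section 7.8] states that $\det(X\circ Y)\ge\det X\prod_iY_{ii}$. Cauchy's determinant formula gives

$$\det X=\prod_i\frac1{2\lambda_i}\prod_{i<i'}\tanh^2\frac{\xi_{i'}-\xi_i}2 .$$

Also, $b_{k,j}/(2k^2+3+(j+1)^2)\ge1/6$ for $k,j\ge1$. Thus (4.7) holds at the real points with $\tanh^2$ in place of $\tanh$.

We now move $z_1,\dots,z_n$ to the line, in this order. As a function of $z_i$, the determinant is holomorphic for $\operatorname{Re}z_i\ge1$ and tends to zero at infinity. It vanishes at the points $\lambda_{i'}+1$, $i'>i$, which have not yet been moved. Divide it by

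$$\prod_{i'>i}\frac{z_i-1-\lambda_{i'}}{z_i-1+\lambda_{i'}},$$

which has modulus one on the line. By the maximum principle, $z_i$ can be moved to the line so that the modulus of the determinant is multiplied by at least $\prod_{i'>i}\coth\frac{\xi_{i'}-\xi_i}2$. After $n$ moves we obtain (4.7). ∎

#### Step 2: Choice of the modes

**Lemma 4.** *Fix $0<\eta\le1/4$. Let $L$ be sufficiently large, and let $1\le\beta\le\eta L/(11\log L)$. There are odd integers $k_1<\dots<k_n$, with $1\le n\le L^2$, such that $\xi_i=\log(k_i^2+2)\ge10\log L$ and*

$$\sum_i\big[(1-\eta)L-\beta\xi_i\big]+\sum_{i<i'}\log\tanh\frac{\xi_{i'}-\xi_i}2\ \ge\ \frac{(1-3\eta)^3L^3}{3\pi^2\beta}.\tag{4.8}$$

*Proof.* Call the numbers $\log(k^2+2)$ with odd $k$ admissible. Every interval of length $L^{-2}$ in $[10\log L,\infty)$ contains one. Let $\xi_1$ be the least admissible number in this half-line, and write $d_i=(1-\eta)L-\beta\xi_i$. Then $d_1\ge(1-2\eta)L$.

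As long as $d_i\ge\eta L$, put $h_i=\pi^2/(2d_i)$, and let $\xi_{i+1}$ be the least admissible number not below $\xi_i+h_i$. Let $n$ be the last index with $d_n\ge\eta L$. Since $h_i\ge4/L$ and $\xi_n\le L$, we have $n\le L^2$. Moreover,

$$d_i-d_{i+1}\le\beta h_i(1+1/L)\le1,$$

so $0\le d_{n+1}<\eta L$.

The numbers $h_i$ increase with $i$. The function $-\log\tanh(\xi/2)$ decreases on $(0,\infty)$ and has integral $\pi^2/4$. Hence

$$-\sum_{i'>i}\log\tanh\frac{\xi_{i'}-\xi_i}2\le\frac{\pi^2}{4h_i}=\frac{d_i}2 ,$$

and the left side of (4.8) is at least $\sum_{i\le n}d_i/2$. On the other hand,

$$d_i^3-d_{i+1}^3\le3d_i^2(d_i-d_{i+1})\le3\pi^2\beta(1+1/L)\,\frac{d_i}2 .$$

Summation gives

$$\sum_{i\le n}\frac{d_i}2\ge\frac{\big((1-2\eta)^3-\eta^3\big)L^3}{3\pi^2\beta(1+1/L)} .$$

This implies (4.8) for large $L$, because $(1-2\eta)^3-\eta^3>(1-3\eta)^3$. ∎

#### Step 3: Separation of the echoes

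A kernel that vanishes near the origin makes the echoes arrive one after another.

**Lemma 5.** *Fix an integer $s\ge0$ and $0<\eta\le1/4$, and let $L$ be sufficiently large. Suppose that the integer $J\ge2$ and the number $0<\delta\le1$ satisfy*

$$sJ+\nu\le\frac{\eta L}{11\log L},\qquad J\log\frac{6\cdot2^s}\delta\le\eta L.\tag{4.9}$$

*Put $\tau=\min\{T,1/T\}/J$. There are $n\le L^3$ points on the line $\operatorname{Re}z=1$, and functions $\varphi_i,v_i$ as in (4.4), with the following property. If $\psi$ is supported in $[0,\tau/(2J)]$, $\|\psi\|_{L^1}\le1$, and $|\widehat\psi(z)|\ge\delta|z|^{-s}$ at these points, then the kernel $K=\psi(\cdot-\tau)$ satisfies*

$$\Psi(K)\ge\frac{(1-3\eta)^3L^3}{3\pi^2}\sum_{\ell=0}^{J-1}\frac1{s\ell+\nu}.$$

*Proof.* Note that (4.9) implies $J\le L$. For each $0\le\ell<J$, choose modes $k_{\ell,1},\dots,k_{\ell,n_\ell}$ by Lemma 4 with $\beta_\ell=s\ell+\nu$. Then choose points $z_{\ell,i}$ by Lemma 3. The total number $n=\sum_\ell n_\ell$ is at most $L^3$. Define

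$$\varphi_{\ell,i}(t)=T^{1/2}e^{-z_{\ell,i}(t-\ell\tau)}\mathbf 1_{(\ell\tau,(\ell+1)\tau)}(t),\qquad v_{\ell,i}=e_{k_{\ell,i},\,\ell+1}.$$

The $v_{\ell,i}$ are orthonormal, and $\|\varphi_{\ell,i}\|_{L^2}^2\le T\tau\le1$.

In the series (2.1), the term $u^{(\ell)}$ vanishes for $t<\ell\tau$. By (4.5), it contains only modes $e_{k,j}$ with $j\le\ell+1$. Therefore $(u(t),e_{k,\ell+1})=0$ for $t<\ell\tau$, and for odd $k$,

$$\big(u(\ell\tau+t),e_{k,\ell+1}\big)=(-1)^\ell k^{-\nu}(\psi^{*\ell}*E_{k,\ell})(t),\qquad0<t<\tau .$$

It follows that the matrix in (4.4) is block triangular. Up to sign, its $\ell$-th diagonal block $D_\ell$ has the entries

$$k^{-\nu}\int_0^\tau e^{-zt}(\psi^{*\ell}*E_{k,\ell})(t)\,dt,\qquad z=z_{\ell,i},\quad k=k_{\ell,i'} .$$

Let $D_\ell'$ be the matrix obtained by integrating over $(0,\infty)$ instead. Its entries are $k^{-\nu}\widehat\psi(z)^\ell\widehat E_{k,\ell}(z)$. Since $k^{-\nu}\ge(k^2+2)^{-\nu/2}$ and $1+\nu/2\le\nu$, Lemma 3 gives

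$$|\det D_\ell'|\ge\prod_i\Big[\frac12\Big(\frac\delta{6\cdot2^s}\Big)^\ell e^{-\beta_\ell\xi_i}\Big]\prod_{i<i'}\tanh\frac{\xi_{i'}-\xi_i}2 .$$

By (4.9) and $\ell\le J-1$, we have $\frac12(\delta/(6\cdot2^s))^\ell\ge2e^{-\eta L}$. Lemma 4 now yields

$$|\det D_\ell'|\ge2\exp\Big(-n_\ell L+\frac{(1-3\eta)^3L^3}{3\pi^2\beta_\ell}\Big)\ge2e^{-L^3}.\tag{4.10}$$

The measure $\psi^{*\ell}$ is supported in $[0,\tau/2]$ and has total variation at most one. By (4.6), the entries of $D_\ell$ and $D_\ell'$ have modulus at most one, and they differ by at most $e^{-k^2\tau/4}\le e^{-L^8}$. Hence

$$|\det D_\ell-\det D_\ell'|\le n_\ell!\,n_\ell\,e^{-L^8}\le e^{-L^3},$$

and so $|\det D_\ell|\ge\frac12|\det D_\ell'|$. Using (4.10) and multiplying over $\ell$ proves the lemma. ∎

#### Step 4: Construction of the kernel

Let $s\ge1$, and take

$$J=\lfloor L/\log^2L\rfloor,\qquad\delta=L^{-2s-9}.$$

For large $L$, the conditions (4.9) hold and $\tau':=\tau/(2J)\ge L^{-2}$. Let $z_1,\dots,z_n$ be the points of Lemma 5.

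Fix $0\le\chi\in C_c^\infty(0,1)$ with integral one. The function $\chi(t/\tau')e^{\mathrm it\operatorname{Im}z_i}$ has $C^s$ norm at most $C(|z_i|/\tau')^s$, and its Laplace transform at $z_i$ is at least $\tau'/e$. Normalizing its real or its imaginary part gives a real $\psi_i\in C_c^\infty(0,\tau')$ with

$$\|\psi_i\|_{C^s}\le1,\qquad|\widehat\psi_i(z_i)|\ge c\,(\tau')^{s+1}|z_i|^{-s}.$$

Let $\psi=\frac1n\sum_ia_i\psi_i$, where the $a_i$ are independent and uniformly distributed in $[-1,1]$. Given the other coefficients, the inequality $|\widehat\psi(z_i)|<|\widehat\psi_i(z_i)|/(2n^2)$ confines $a_i$ to an interval of length at most $1/n$. It therefore has probability at most $1/(2n)$.

Consequently, for some choice of the coefficients, the inequality fails for every $i$. Since $n\le L^3$, this choice gives $|\widehat\psi(z_i)|\ge\delta|z_i|^{-s}$ for all $i$ when $L$ is large.

Put $K^L=\psi(\cdot-\tau)$ and $\Phi_*(L)=L^3\log L/(3s\pi^2)$. Since $\log J\sim\log L$ and $(1-3\eta)^3\ge1-9\eta$, Lemma 5 gives

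$$\|K^L\|_{C^s}\le1,\qquad\Psi(K^L)\ge(1-9\eta-o(1))\,\Phi_*(L).\tag{4.11}$$

#### Step 5: Passage to an arbitrary ball

Integrating the bound of Theorem 1 gives

$$\Phi_K(L)\le(1+o(1))\,\Phi_*(L),\tag{4.12}$$

uniformly for complex $K$ in a bounded subset of $W^{s,1}(0,T)$.

Let $K_*$ be the center of $\mathcal K$, and put $K_\zeta=K_*+\zeta(K^L-K_*)$ for $\zeta\in\mathbb C$. There is $\zeta_1\in(0,1)$, independent of $L$ and $\eta$, such that $K_\zeta\in\mathcal K$ for $0\le\zeta\le\zeta_1$.

The determinant in (4.4) is an entire function of $\zeta$. Let $\varpi\in(0,1)$ be the harmonic measure of the slit $[0,\zeta_1]$ in the domain $\{|\zeta|<2\}\setminus[0,\zeta_1]$, evaluated at $\zeta=1$. The two-constants theorem [13, Section 4.3] states that

$$\Psi(K^L)\le\varpi\max_{0\le\zeta\le\zeta_1}\Psi(K_\zeta)+(1-\varpi)\max_{|\zeta|=2}\Psi(K_\zeta).$$

Combining this with (4.4), (4.11) and (4.12), we obtain

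$$\sup_{K\in\mathcal K}\Phi_K(L)\ge\big(1-9\eta/\varpi-o(1)\big)\,\Phi_*(L).$$

Since $\eta$ is arbitrary, $\sup_{\mathcal K}\Phi_K(L)\sim\Phi_*(L)$.

For $0<\vartheta<1$, the monotonicity of $n_K$ gives $\vartheta L\,n_K(e^{-L})\ge\Phi_K(L)-\Phi_K((1-\vartheta)L)$. Applying (4.12) to the last term, we find

$$\sup_{K\in\mathcal K}n_K(e^{-L})\ge\Big(\frac{1-(1-\vartheta)^3}{3\vartheta}-o(1)\Big)\frac{L^2\log L}{s\pi^2}.$$

Letting $\vartheta\to0$ and using $n_K\le r_K$ and Theorem 1 proves (4.2).

Finally, for $j\ge2$, let $\mathcal O_j$ be the set of $K\in\mathcal X$ such that $n_K(e^{-L})>(1-1/j)L^2\log L/(s\pi^2)$ for some $L>j$. This set is open because the singular values depend continuously on $K$, and it is dense by (4.2). By Baire's theorem, $\bigcap_j\mathcal O_j$ is a dense $G_\delta$ set. Together with Theorem 1, this proves (4.3). ∎

## 5 Singular Kernel Case

We now drop all smoothness of the kernel and keep only a smallness condition of the kind used in [5]. The kernel may have integrable singularities anywhere in $[0,T]$.

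**Theorem 4.** *Let $0<\kappa<1$ and $L=\log(1/\varepsilon)$.*

*(i) Under Assumption 1, for every $L\ge2$ there is a single subspace $W$ with $\dim W\le C(q+1)L^3$ such that*

$$\max_{0\le t\le T}\operatorname{dist}(u(t),W)\le\varepsilon\qquad\text{for all }K\text{ with }c_0\|K\|_{L^1(0,T)}\le\kappa .$$

*The constant $C$ depends only on $\kappa,M_0,c_0$ and $T$.*

*(ii) For the problem (4.1) and every sufficiently small $\varepsilon$, there is a nonnegative $K\in C_c^\infty(0,T)$, depending on $\varepsilon$, such that $c_0\|K\|_{L^1}\le\kappa$ and $n_K(\varepsilon)\ge cL^3$. The constant $c>0$ is independent of $\varepsilon$.*

*Proof.* (i) Extend $K$ by zero, so that $c_0|\widehat K|\le\kappa$ in the right half-plane. Choose $\theta\in(\pi/2,\pi)$ with $\vartheta:=\kappa/\sin\theta<1$. We follow the proof of Lemma 2 with $P=0$ and $\gamma=1$.

Now $R=(z+\mathcal A)^{-1}$, so the constants in (3.5) are not doubled, and (3.7) holds with $\Lambda=c_0/\sin\theta$. Thus $\Lambda|\mu|\le\vartheta$ whenever $c_0|\mu|\le\kappa$. Apply Lemma 1 with $\beta=1/4$ for each $0\le\ell\le L/\log(1/\vartheta)$. The sum of these spaces has dimension $O(L^3)$.

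Summing the geometric series in (3.6) gives (3.3) and (3.4) for $\operatorname{Re}z\ge2$ and $c_0|\mu|\le\kappa$. The spaces do not depend on $K$, and the inversion argument of Theorem 1 finishes the proof.

(ii) Apply Lemma 5 with

$$s=0,\qquad\eta=\frac14,\qquad\delta=\frac\kappa6,\qquad J=\Big\lfloor\frac L{4\log(36/\kappa)}\Big\rfloor .$$

Let $0\le\psi\in C_c^\infty(0,\tau/(2J))$ have integral $\kappa/3$. If its support is close enough to $0$, then $|\widehat\psi|\ge\delta$ at the finitely many points of the lemma. Hence $K=\psi(\cdot-\tau)$ satisfies $\Phi_K(L)\ge cL^4$.

Since $\|U_K\|$ is bounded independently of $L$, we also have $\Phi_K(L)\le(L+C)\,n_K(e^{-L})$. This proves the assertion. ∎

**Remark 4.** For the medium (4.1), one basis that serves all these kernels simultaneously is larger only by a constant factor than the best basis for the worst single kernel.

## 6 Conclusion

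For linear non-Fickian flows with $H_0^1$ initial data and finitely many separated source terms, the low-rank hypothesis of [5] holds, although the solution need not be analytic in time. Without a source, the worst-case rank for kernels with $s$ derivatives is asymptotic to $L^2\log L/(s\pi^2)$. Under an $L^1$ smallness condition alone, it is of order $L^3$. The lower bounds apply to every method that stores the history in a single spatial basis.

The upper bounds concern the exact solution and the uncompressed scheme. They do not bound the number of vectors that the incremental SVD retains once its truncation errors are fed back into the time stepping. The proofs also use the convolution structure in an essential way, so variable-order kernels and nonuniform time grids are not covered.
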